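\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\mathrm{supp}}

\title{On the Width of the Decoding Threshold of $q$-ary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by a cryptographic use of Reed-Solomon codes, Kindarji, Cohen and Chabanne stated that, on the $q$-ary symmetric channel, the error probability of any code of minimal distance $d$ climbs from $0$ to $1$ in a window of width $O(1/\sqrt d)$, whatever $q$. Their proof has a gap, and the best width established since, for linear codes, grows like $q^{3/2}/\sqrt d$. We prove a width $O(\sqrt{\ln q/d})$, with Gaussian tails, for every code. Here the error probability is that of the best randomized decoder on its worst codeword; for additive codes it is the Maximum-Likelihood error probability. Additive codes over $\F_{2^\ell}$ show that this order is optimal, so the original statement is false. For binary linear codes, our bound at least doubles the moderate-deviation exponent of Tillich and Z\'emor.

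For linear codes we then remove the dependence on the field. The width is always $O((\ln d/d)^{1/3})$. It is $O(1/\sqrt d)$, which Reed-Solomon codes show to be optimal, when the relative distance is bounded away from $0$ and the noise rate is bounded away from $1$.
\end{abstract}

\section{Introduction}

The authentication protocol of Bringer \textit{et al.} \cite{BCCK} relies on the hardness of decoding a very noisy Reed-Solomon codeword over a large field. To replace this assumption by an information-theoretic guarantee, Kindarji, Cohen and Chabanne \cite{KCC} asked how abruptly decoding becomes impossible as the noise rate $p$ grows. For binary codes, a threshold effect had been found by Z\'emor \cite{Z}. Tillich and Z\'emor \cite{TZ} showed that, if $d$ is the minimal distance and $P_e(p_c)=\frac12$, then the error probability $P_e(p)$ lies below
\begin{equation}\label{eq:TZ}
\Phi\Big(\sqrt d\,\big(\sqrt{-\ln(1-p)}-\sqrt{-\ln(1-p_c)}\big)\Big)
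\end{equation}
for $p\le p_c$, and above it for $p\ge p_c$, where $\Phi$ is the normal distribution function. The main theorem of \cite{KCC} (Theorem~2 there) asserts the same bounds for every code, linear or not, over every alphabet. The transition would thus always have width $O(1/\sqrt d)$.

Pernice, Sprumont and Wootters \cite{PSW} pointed out that the proof in \cite{KCC} is incomplete. For linear codes over $\F_q$, they proved a width of order $q^{3/2}/((1-p)\sqrt d)$, with exponential tails. To our knowledge this is the best result for $q>2$. It is void unless $d\gg q^3$, which excludes Reed-Solomon codes. Kougang-Yombi and H\k{a}z\l{}a \cite{KH} recently extended its list-decoding consequence to non-linear codes, by a method that avoids threshold theorems.

We determine the true cost of the alphabet. For arbitrary codes, with the error measured on the worst codeword under the best decoder, the factor $q^{3/2}$ can be replaced by $\sqrt{\ln q}$, and the tails are Gaussian (Theorem~\ref{thm:main}). This factor is necessary, even for additive codes of relative distance at least $1/25$ (Theorem~\ref{thm:add}). Linear codes behave better (Theorem~\ref{thm:lin}). Their width is $O((\ln d/d)^{1/3})$ over every field, and it is $O_\delta(1/\sqrt d)$ if the relative distance is at least $\delta$ and $p\le1-\delta$. This recovers the order claimed in \cite{KCC} for the codes that motivated it. The exact bound (\ref{eq:TZ}), however, fails even for Reed-Solomon codes. We do not settle whether $O(1/\sqrt d)$ holds for all linear codes over all fields.

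The earlier proofs integrate an isoperimetric inequality for the decoding region. We look instead at a weighted count of all the codewords that compete with the one sent. Removing a little noise makes this count drop exponentially in $d$. A second small change of the noise controls its fluctuations, whatever the length of the code.

\section{The Threshold of an Arbitrary Code}

Let $G$ be an abelian group of order $q\ge2$, let $H_q=G^n$, and let $w(z)=|\supp(z)|$ be the Hamming weight. The $q$-ary symmetric channel adds to its input a noise vector of law
$$\mu_p(z)=\Big(\frac p{q-1}\Big)^{w(z)}(1-p)^{n-w(z)}=(1-p)^ne^{-\lambda(p)w(z)},\qquad \lambda(p)=\ln\frac{(q-1)(1-p)}p .$$
We write $\E_p$ for the expectation under $\mu_p$. A code is a set $C\subset H_q$ with at least two words, and $d$ is its minimal distance. It is \emph{additive} if it is a subgroup; linear codes are additive.

Let $P_e(p)$ be the least $\varepsilon$ such that some decoder, possibly randomized, errs with probability at most $\varepsilon$ on every codeword, and let $P_s=1-P_e$. For an additive code, Maximum-Likelihood decoding with ties broken uniformly minimizes the average error and treats all codewords alike. So it achieves $P_e$, and $P_s(p)$ is the measure of a set of \emph{coset leaders}, made of one lightest vector from each coset.

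On $[0,1-\frac1q]$ the function $P_e$ goes continuously from $0$ to $1-1/|C|$. It is non-decreasing, since the receiver can add noise. We call \emph{width} the length of the interval where $\varepsilon\le P_e\le1-\varepsilon$, for a fixed $\varepsilon\in(0,\frac13]$. Throughout the paper,
$$0<p_1<p_2\le1-\tfrac1q\qquad\text{and}\qquad\Delta=p_2-p_1 .$$
By monotonicity we always have $P_e(p_1)P_s(p_2)\le\frac14$.

The \emph{margin} of a vector $c$ on the noise $z$ is
$$M(c,z)=w(z)-w(z-c)=\sum_{i\in\supp(c)}\big(\mathbf 1_{z_i=c_i}-\mathbf 1_{z_i=0}\big).$$
It increases by $0$, $1$ or $2$ when a null coordinate of $z$ becomes non-null. In an additive code, a \emph{rival} of $z$ is a non-null codeword $c$ with $M(c,z)\ge0$. In \cite{KCC} ties count as errors, that is, $P_e$ is replaced by the probability that $z$ has a rival. For additive codes our results hold with either convention, because our upper bounds on $P_e$ are bounds on this probability, which is also non-decreasing in $p$.

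\subsection{A Comparison Between Two Noise Levels}

Say that $f:H_q\to\mathbb R$ is \emph{slowly increasing} if making one null coordinate non-null always increases $f$ by an amount in $[0,1]$. The next lemma is a relative of the sprinkling inequality of percolation theory \cite{ACCFR} and of Maurey's property $(\tau)$ \cite{Mau}. Its induction is the usual one for reverse hypercontractivity, a tool applied to coding converses in \cite{LHV}.

\begin{lemma}\label{lem:comp}
Let $0<p<p'\le1$ and $a,b>0$. Suppose that
\begin{equation}\label{eq:two}
\frac1a\ln\big(1+tp(e^a-1)\big)\le-\frac1b\ln\big(1-tp'(1-e^{-b})\big)\qquad\text{for }t=\tfrac1{q-1},\tfrac2{q-1},\dots,1 .
\end{equation}
Then every slowly increasing $f$ satisfies
$$\big(\E_pe^{af}\big)^{1/a}\big(\E_{p'}e^{-bf}\big)^{1/b}\le1 .$$
Condition (\ref{eq:two}) holds if $a=b\le\ln(p'/p)$, and in particular if $a=b\le p'-p$.
\end{lemma}

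\begin{IEEEproof}
Write $\mathcal Lf=\frac1a\ln\E_pe^{af}$ and $\mathcal Rf=-\frac1b\ln\E_{p'}e^{-bf}$, with a subscript when only some coordinates are averaged. We want $\mathcal Lf\le\mathcal Rf$. For $n=1$ we may assume $f(0)=0$. Then $\mathcal Lf-\mathcal Rf$ is a convex function of the other values of $f$, which range over $[0,1]^{q-1}$. By (\ref{eq:two}) it is non-positive at the vertices of this cube, hence everywhere. For $n>1$,
$$\mathcal Lf=\mathcal L_{<n}\mathcal L_nf\le\mathcal L_{<n}\mathcal R_nf\le\mathcal R_n\mathcal L_{<n}f\le\mathcal R_n\mathcal R_{<n}f=\mathcal Rf .$$
The first inequality is the case $n=1$, and the last is the induction hypothesis. The middle one is Jensen's inequality for the power mean of order $-b/a$, which is concave, applied to $e^{af}$.

Finally, if $a=b$ and $pe^a\le p'$, then $p(e^a-1)\le p'(1-e^{-a})$, and (\ref{eq:two}) follows from $\ln(1+x)\le x$.
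\end{IEEEproof}

\subsection{A Threshold over Any Alphabet}

Given $\beta>0$ and positive weights $(\pi_x)_{x\in C}$, we count the competitors of a codeword $x$ by
$$Z_x(z)=\sum_{x'\in C}\frac{\pi_{x'}}{\pi_x}\,e^{\beta M(x'-x,z)}\ \ge1 .$$
Positive moments of such sums bound the error probability, as in Gallager's method \cite{Gal}. Negative moments bound the success probability, as in Arimoto's converse \cite{Ari}. We need a form of the latter that holds for each codeword.

\begin{lemma}\label{lem:weights}
Let $0<p<1-\frac1q$, $0<\sigma<1$ and $(1-\sigma)\beta\ge\lambda(p)$. There are positive weights such that $\E_pZ_x^{-\sigma}\ge P_s(p)$ for all $x\in C$. If $C$ is additive, they can be taken equal.
\end{lemma}

\begin{IEEEproof}
Let $r=\lambda(p)/\beta$, so that $r+\sigma\le1$. For a probability distribution $\xi$ on $C$, put
$$v_x(y)=\xi_x\mu_p(y-x),\qquad u_x(y)=\frac{v_x(y)^{1/r}}{\sum_{x'}v_{x'}(y)^{1/r}},\qquad g_x=\sum_y\mu_p(y-x)u_x(y)^\sigma .$$
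For each $y$ we have $\sum_xv_xu_x^\sigma\ge\max_xv_x$. Indeed, rescale so that $\max_xv_x=1$, and let $N=\sum_xv_x^{1/r}\ge1$. The sum is then $N^{-\sigma}\sum_xv_x^{(r+\sigma)/r}\ge N^{1-\sigma}\ge1$. Under the prior $\xi$, no decoder succeeds with probability more than $\sum_y\max_xv_x(y)$. Hence $\bar g:=\sum_x\xi_xg_x\ge P_s(p)$ for every $\xi$.

It remains to choose $\xi$ with $g_x\ge\bar g$ for all $x$. For an additive code the uniform distribution does this, by symmetry. In general we use the fixed-point argument of Nash. The continuous map $\xi_x\mapsto(\xi_x+(\bar g-g_x)_+)/(1+\Gamma)$, where $\Gamma=\sum_x(\bar g-g_x)_+$, has a fixed point by Brouwer's theorem. There, $\Gamma\xi_x=(\bar g-g_x)_+$. If $\Gamma>0$, then $g_x<\bar g$ on the whole support of $\xi$, which is absurd. So $g_x\ge\bar g>0$ for all $x$, which also forces $\xi_x>0$. With $\pi_x=\xi_x^{1/r}$ we have $u_x(x+z)=1/Z_x(z)$, and thus $g_x=\E_pZ_x^{-\sigma}$.
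\end{IEEEproof}

The minimal distance enters when noise is removed. For $0<\gamma<1$, let $z^\gamma$ be obtained from $z$ by keeping each coordinate independently with probability $\gamma$, and setting it to $0$ otherwise. If $z$ has law $\mu_p$, then $z^\gamma$ has law $\mu_{\gamma p}$.

\begin{lemma}\label{lem:thin}
Let $K=e^{-2\beta}+(1-e^{-2\beta})/\gamma$ and $\beta'=\beta+\frac12\ln K$. For all fixed $c,z\in H_q$,
$$\E\,e^{\beta'M(c,z^\gamma)}\le K^{-w(c)/2}\,e^{\beta M(c,z)} .$$
\end{lemma}

\begin{IEEEproof}
Both sides are products over $i\in\supp(c)$, and $K$ is chosen so that $\gamma e^{2\beta'}+1-\gamma=e^{2\beta}$. The factor on the left is:
\begin{itemize}
\item $e^{-\beta'}=K^{-1/2}e^{-\beta}$ if $z_i=0$;
\item $\gamma e^{\beta'}+(1-\gamma)e^{-\beta'}=e^{2\beta-\beta'}=K^{-1/2}e^{\beta}$ if $z_i=c_i$;
\item $e^{-\beta'}(\gamma e^{\beta'}+1-\gamma)\le e^{-\beta'}(\gamma e^{2\beta'}+1-\gamma)^{1/2}=K^{-1/2}$ otherwise.
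\end{itemize}
These are the factors on the right.
\end{IEEEproof}

Together, the three lemmas give our main result.

\begin{thm}\label{thm:main}
Let $C$ be any code of minimal distance $d$ over an alphabet of size $q\ge2$. For $0<p_1<p_2\le1-\frac1q$, with $\Delta=p_2-p_1$ and $\lambda=\lambda(p_1)$,
\begin{equation}\label{eq:main}
\sqrt{2\ln\frac1{P_e(p_1)}}+\sqrt{2\ln\frac1{P_s(p_2)}}\ \ge\ \frac{\Delta\sqrt d}{2p_2}\sqrt{\frac{1-e^{-2\lambda}}{\lambda\,\big(1-\frac{p_1}{q-1}\big)}} .
\end{equation}
In particular,
\begin{equation}\label{eq:unif}
P_e(p_1)\,P_s(p_2)\le\exp\Big(-\frac{d\Delta^2}{256\ln q}\Big).
\end{equation}
\end{thm}

\begin{IEEEproof}
By continuity we may assume $p_2<1-\frac1q$. Put
$$p=\frac{p_1+p_2}2,\qquad h=\frac{\Delta}{p_2\big(1-\frac{p_1}{q-1}\big)},$$
and let $a,b>0$ satisfy $a+b=h$.

We first check (\ref{eq:two}) with $p'=p_2$. Write $r_1=tp_1$, $r=tp$, $r_2=tp_2$, $D=r_2-r_1$ and $v=r_2(1-r_1)$. As $t\ge\frac1{q-1}$, we have $hv\le D\le v$. Moreover $v\ge r(1-r)+D/2$ and $v=r_2(1-r_2)+r_2D$, so that
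$$r(1-r)\le v(1-a/3),\qquad r_2(1-r_2)\le v(1-br_2/3).$$
Bernstein's bound \cite{BLM} states that $\ln\E e^{aX}\le\frac{a^2\E X^2}{2(1-au/3)}$ for a centred variable $X\le u$, when $0<au<3$. Apply it to centred Bernoulli variables, with $u=1$ and $u=r_2$. The left side of (\ref{eq:two}) is then at most $r+av/2$, and the right side is at least $r_2-bv/2$. Since $hv/2\le D/2=r_2-r$, condition (\ref{eq:two}) holds.

Now take $\beta=\lambda$, $\rho=a/(2\beta)$ and $\sigma=b/(2\beta)$. We have
$$\beta-\lambda(p_2)=\int_{p_1}^{p_2}\frac{dx}{x(1-x)}\ge h,$$
so $\rho,\sigma\le\frac12$ and $(1-\sigma)\beta\ge\lambda(p_2)$. Choose the weights given by Lemma~\ref{lem:weights} at the level $p_2$. The function $\frac1{2\beta}\ln Z_x$ is slowly increasing, so Lemma~\ref{lem:comp} gives
$$\E_pZ_x^\rho\le\big(\E_{p_2}Z_x^{-\sigma}\big)^{-a/b}\le P_s(p_2)^{-a/b}\qquad\text{for all }x\in C .$$

Let $\gamma=p_1/p$, and let $K$ and $\beta'$ be as in Lemma~\ref{lem:thin}. At the level $p_1$, decode $y$ to a codeword maximizing $\pi_xe^{-\beta'w(y-x)}$. Write the noise as $z^\gamma$, with $z$ of law $\mu_p$. If $x$ is sent, an error or a tie implies
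$$\sum_{x'\ne x}\frac{\pi_{x'}}{\pi_x}e^{\beta'M(x'-x,z^\gamma)}\ge1 .$$
By Lemma~\ref{lem:thin} and Markov's inequality, the probability of this given $z$ is at most $\min(1,K^{-d/2}Z_x(z))\le K^{-\rho d/2}Z_x(z)^\rho$. Therefore $P_e(p_1)\le K^{-\rho d/2}P_s(p_2)^{-a/b}$. With $A=-\ln P_e(p_1)$ and $B=-\ln P_s(p_2)$, this reads
$$\frac Aa+\frac Bb\ge\frac{d\ln K}{4\beta}.$$
The infimum of the left side over $a+b=h$ is $(\sqrt A+\sqrt B)^2/h$. By concavity of the logarithm, $\ln K\ge(1-e^{-2\beta})\ln\frac p{p_1}\ge(1-e^{-2\beta})\frac\Delta{2p_2}$. This proves (\ref{eq:main}).

Since $(1-e^{-2\lambda})/\lambda\ge1/(1+\lambda)$, inequality (\ref{eq:main}) implies $A+B\ge d\Delta^2/(16p_2^2(1+\lambda))$. Replacing $p_1$ by $\max(p_1,p_2/2)$ does not decrease $P_e(p_1)$ and at most halves $\Delta$. After this replacement, $p_2^2(1+\lambda)\le p_2^2(1+\ln\frac{2q}{p_2})\le1+\ln(2q)\le4\ln q$. Hence (\ref{eq:unif}).
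\end{IEEEproof}

By (\ref{eq:unif}), the width is $O(\sqrt{\ln q/d})$. Taking $p_1$ or $p_2$ equal to $p_c$ gives a Gaussian bound on each side of the threshold.

\begin{rem}
Theorem~\ref{thm:main} also improves the binary case. Consider binary linear codes with $d\to\infty$ and $p_c\to\theta\in(0,\frac12]$, and let $p\le\frac12$ satisfy $d^{-1/2}\ll|p-p_c|\ll1$. Both (\ref{eq:main}) and (\ref{eq:TZ}) bound $\min(P_e(p),P_s(p))$ by $\exp(-(\kappa-o(1))\,d(p-p_c)^2)$, with respectively
$$\kappa=\frac{1-2\theta}{8\theta^2(1-\theta)^3\lambda(\theta)}\qquad\text{and}\qquad\kappa=\frac1{8(1-\theta)^2\ln\frac1{1-\theta}} .$$
As $\ln\frac1{1-\theta}\ge\theta$ and $\lambda(\theta)\le(1-2\theta)/\sqrt{\theta(1-\theta)}$, the ratio of the first to the second is at least $1/\sqrt{\theta(1-\theta)}$. It is thus at least $2$, and unbounded as $\theta\to0$. At $\theta=\frac12$ our constant, extended by continuity, is $\kappa=2$. This is the exact exponent of the repetition code, so the right side of (\ref{eq:main}) cannot be multiplied by any constant larger than $1$.
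\end{rem}

\section{The Threshold of a Linear Code}

In this section $C$ is linear over $\F_q$. Call \emph{excess} of a rival $c$ of $z$ the number $|\supp(c)\setminus\supp(z)|$. A rival of large excess gains margin quickly when noise is added, whatever the alphabet. A rival of small excess nearly fits inside the support of the noise, which is a question about erasures. We treat the two cases in turn.

\subsection{Rivals of Large Excess}

\begin{lemma}\label{lem:large}
For every $t\ge0$,
$$\mu_{p_1}(z\text{ has a rival of excess at least }t)\cdot P_s(p_2)\le e^{-\Delta^2t/9}.$$
\end{lemma}

\begin{IEEEproof}
The function $f(z)=\frac12\max_{c\in C}M(c,z)$ is slowly increasing and vanishes on coset leaders. With $a=\Delta/2$, Lemma~\ref{lem:comp} gives $\E_{p_1+a}e^{af}\le1/P_s(p_2)$.

We pass from $\mu_{p_1}$ to $\mu_{p_1+a}$ by giving each null coordinate, with probability $a/(1-p_1)\ge a$, a uniform non-null value. If $c$ is a rival of $z$, each such change in $\supp(c)\setminus\supp(z)$ raises its margin by at least $1$. So, given a $z$ with a rival of excess at least $t$, the expectation of $e^{af}$ after the changes is at least $(1+a(e^{a/2}-1))^t\ge(1+\Delta^2/8)^t\ge e^{\Delta^2t/9}$.
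\end{IEEEproof}

\subsection{Rivals of Small Excess}

For $S\subset\{1,\dots,n\}$, let $\nu(S)$ be the dimension of the space of codewords supported in $S$. Adding an element to $S$ increases $\nu$ by $0$ or $1$. If $\nu(S)>0$, removing any position in the support of one of these codewords lowers $\nu$, so that
\begin{equation}\label{eq:piv}
\nu(S\setminus\{i\})=\nu(S)-1\quad\text{for at least $d$ elements }i\in S .
\end{equation}
This kind of observation underlies the study of erasure thresholds in \cite{TZ,PSZ}.

We write $S_p$ and $T_p$ for independent random sets containing each position independently with probability $p$, and we identify sets with binary vectors. Put
$$\Lambda(p)=\E\,2^{-\nu(S_p)},\qquad\psi_s(S)=\Pr\big(\nu(S\cup T_s)>0\big).$$
The symmetric channel replaces each symbol by a uniform one with probability $pq/(q-1)\ge p$. A decoder that is told the set $S$ of replaced positions finds a uniform codeword with probability at most $q^{-\nu(S)}$. Hence
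\begin{equation}\label{eq:genie}
P_s(p)\le\Lambda(p).
\end{equation}

The next lemma says that, below the erasure threshold, a typical set is very hard to complete into one that supports a codeword. Comparing an exponential moment of $\nu$ with a higher erasure rate is in the spirit of Samorodnitsky's inequality \cite{Sam}.

\begin{lemma}\label{lem:erasure}
If $p,s>0$ and $p+6s\le1$, then
$$\Pr\big(\psi_s(S_p)\ge e^{-sd/6}\big)\cdot\Lambda(p+6s)\le e^{-s^2d/6}.$$
\end{lemma}

\begin{IEEEproof}
For a fixed set $U$, let $\phi(\gamma)=\E\,2^{\nu(U^\gamma)}-1$. The Margulis-Russo identity and (\ref{eq:piv}) give
$$\gamma\phi'(\gamma)=\E\sum_{i\in U^\gamma}\big(2^{\nu(U^\gamma)}-2^{\nu(U^\gamma\setminus\{i\})}\big)\ge\frac d2\,\phi(\gamma).$$
By integration, $\Pr(\nu(U^\gamma)>0)\le\phi(\gamma)\le\gamma^{d/2}2^{\nu(U)}$.

Let $W(S)=\E\,2^{\nu(S\cup T_{2s})}$ and $\gamma=1-s(1-s)$. For fixed $S$, the sets $S^{1-s}\cup T_s$ and $(S\cup T_{s/\gamma})^\gamma$ have the same law. Since $s\le\frac16$, we have $s/\gamma\le2s$ and $\gamma^{d/2}\le e^{-sd/3}$. Thus $\E\,\psi_s(S^{1-s})\le e^{-sd/3}W(S)$, and
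$$\Pr\big(\psi_s(S^{1-s})\ge e^{-sd/6}\big)\le\min\big(1,e^{-sd/6}W(S)\big)\le e^{-s^2d/6}W(S)^s .$$
Average over $S=S_{p/(1-s)}$. As $p/(1-s)\le p+s$ and $W$ is increasing, the probability in the statement is at most $e^{-s^2d/6}\,\E\,W(S_{p+s})^s$.

We now use Lemma~\ref{lem:comp} twice, with $q=2$. For $f=\ln W$ and $a=b=s$, it gives $\E\,W(S_{p+s})^s\cdot\E\,W(S_{p+2s})^{-s}\le1$. For $f(T)=\nu(S\cup T)$ and $a=b=\ln2$, it gives $W(S)^{-1}\ge\E\,2^{-\nu(S\cup T_{4s})}$. Since $W^{-s}\ge W^{-1}$, we get $\E\,W(S_{p+2s})^{-s}\ge\Lambda(p+6s)$, and the lemma follows.
\end{IEEEproof}

When $d$ is proportional to $n$, two more facts are available. The first improves (\ref{eq:genie}): the erasure threshold exceeds the error threshold by at least a constant times $1/\ln q$.

\begin{lemma}\label{lem:gap}
Let $0<\delta<1$, $d\ge\max(2,\delta n)$, $q\ge400/\delta^2$ and $g=\delta^2/(1000\ln q)$. For $\delta/4\le p\le1-\delta$,
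$$P_s(p)\le\Lambda(p+g)+4e^{-gd/8}.$$
\end{lemma}

\begin{IEEEproof}
Identify the positions with the columns of a parity-check matrix, so that $S$ has rank $|S|-\nu(S)$. Let $\overline S$ be the set of positions spanned by $S$; sets of this form are called \emph{flats}. An element outside $S$ increases $\nu(S)$ exactly when it lies in $\overline S$. Also $|\overline S\setminus S|\le\nu(\overline S)$, and $\nu(\overline S)$ increases with $S$.

Couple the sets $S_t=\{i:\xi_i\le t\}$ through independent uniform variables $\xi_i\in[0,1]$, and let $z$ be uniform among the vectors of support $S_p$. Put $F=\overline{S_{p+2g}}$ and $k=\lceil\delta d/32\rceil\le d/2$. If $z$ is a coset leader, one of the following occurs:
\begin{itemize}
\item[(a)] $\nu(S_{p+g})=0$;
\item[(b)] $\nu(S_{p+g})>0$ and $\nu(F)<k$;
\item[(c)] $|S_{p+2g}\setminus S_p|>4gn$;
\item[(d)] $z$ is a coset leader supported in a flat with $\nu\ge k$ and rank at most $w(z)+4gn$.
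\end{itemize}
Event (a) has probability at most $\Lambda(p+g)$. By Chernoff's bound, (c) has probability at most $e^{-2gn/3}\le e^{-gd/8}$.

For (b), let $J=\nu(S_{p+2g})-\nu(S_{p+g})$. As $t$ increases from $p+g$ to $p+2g\le1-\delta/2$, the process $\nu(S_t)$ jumps at rate $|\overline{S_t}\setminus S_t|/(1-t)$. This rate is at most $d/16$ as long as $\nu(\overline{S_t})<k$. As $t$ decreases over the same interval, each element leaves $S_t$ at rate $1/t$. By (\ref{eq:piv}), $\nu(S_t)$ then jumps at rate at least $d$ as long as it is positive. On (b), both conditions hold on the whole interval. We use the first comparison when $J\ge gd/2$ and the second when $J<gd/2$, and obtain
$$\Pr(\mathrm b)\le\Pr\big(\mathrm{Poisson}(gd/16)\ge gd/2\big)+\Pr\big(\mathrm{Poisson}(gd)<gd/2\big)\le2e^{-gd/8}.$$

For (d), note that a flat with $\nu\ge k$ has at least $2^k$ bases. Indeed, take a spanning subset with $\nu=k$ and remove $k$ elements one after the other according to (\ref{eq:piv}). This produces at least $d^k/k!\ge2^k$ different bases. A basis determines its flat, so there are at most $2^{-k}\binom nr$ such flats of rank $r$. Each supports at most $q^r$ coset leaders, as their syndromes are distinct. Writing $\lambda=\lambda(p)$, we get
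$$\Pr(\mathrm d)\le\sum_r2^{-k}\binom nrq^r(1-p)^ne^{-\lambda(r-4gn)}=2^{-k}e^{4gn\lambda}\Big(1+\frac p{q-1}\Big)^n .$$
Here $e^\lambda\le4q/\delta\le q^2$. The three factors are thus at most $e^{-0.021\delta^2n}$, $e^{0.008\delta^2n}$ and $e^{0.003\delta^2n}$. Their product is at most $e^{-\delta^2n/100}\le e^{-gd/8}$.
\end{IEEEproof}

The second fact is that a gap of order $1/\ln q$ is enough to exclude all rivals of small excess. This is where the randomness of the error values is used.

\begin{lemma}\label{lem:small}
For all $\delta,\eta>0$ there is $\varepsilon>0$ with the following property. Suppose that $q\ge3$, $d\ge\delta n$, $0<s<1$, $s\ln q\ge\eta$ and $s^2d\ge12$. If $\psi_s(S)<e^{-sd/6}$, then a uniform vector $z$ of support $S$ has a rival of excess at most $\varepsilon n$ with probability at most $e^{-s^2d/49}$.
\end{lemma}

\begin{IEEEproof}
As $\psi_s(S)<1$, we have $\nu(S)=0$. Let $T$ be a set of size $t$, disjoint from $S$, with $\nu(S\cup T)>0$. Put $j=t+1-\nu(S\cup T)$, so that $1\le j\le t$. Adding any $j$ elements of $T$ to $S$ makes $\nu$ positive. Choose in $T$ a family of $j$ disjoint groups, each of size at least $t/(2j)$. With $y=st/(2j)$, the set $T_s$ meets a given group with probability at least $1-e^{-y}\ge y/(1+y)\ge e^{-1/y}$. Thus $\psi_s(S)\ge e^{-2j^2/(st)}$. The hypothesis on $S$, together with $j\le t$, gives
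$$j>s\sqrt{dt/12},\qquad t\ge j>s^2d/12\ge1 .$$

A rival $c$ with $\supp(c)\setminus S=T$ agrees with $z$ on some set $A\subset S$ of size $t$. For given $T$ and $A$, since $j\ge2$, the probability that such a codeword exists is at most
$$q^{\nu(S\cup T)}(q-1)^{-t}\le2^tq^{1-j}\le2^tq^{-j/2}\le2^t\exp\big(-\tfrac17s\sqrt{dt}\,\ln q\big).$$
Choose $\varepsilon$ so that $2x\ln(2e/x)\le\frac\eta{14}\sqrt{\delta x}$ for $0<x\le\varepsilon$. For $t\le\varepsilon n$, the number of pairs $(T,A)$ is then at most
$$\binom nt^2\le4^{-t}(2en/t)^{2t}\le4^{-t}\exp\big(\tfrac1{14}s\sqrt{dt}\,\ln q\big).$$
The total probability is at most $\sum_{t>s^2d/12}2^{-t}\exp(-\frac1{14}s\sqrt{dt})\le e^{-s^2d/49}$.
\end{IEEEproof}

\subsection{A Threshold Independent of the Field}

\begin{thm}\label{thm:lin}
Let $C$ be a linear code of length $n$ and minimal distance $d$ over any finite field $\F_q$. Let $0<p_1<p_2\le1-\frac1q$ and $\Delta=p_2-p_1$.
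\begin{itemize}
\item[(i)] We always have
$$P_e(p_1)\,P_s(p_2)\le2\exp\Big(-\frac{d\Delta^3}{324\ln(6/\Delta)}\Big).$$
\item[(ii)] For every $\delta\in(0,1)$ there is $c_\delta>0$, depending only on $\delta$, such that if $d\ge\delta n$ and $p_2\le1-\delta$, then
$$P_e(p_1)\,P_s(p_2)\le\exp(-c_\delta\,d\Delta^2).$$
\end{itemize}
\end{thm}

\begin{IEEEproof}
(i) Let $s=\Delta/6$ and $t=sd/(6\ln\frac1s)$. If $z$ has a rival of excess less than $t$, then $\psi_s(\supp(z))\ge s^t=e^{-sd/6}$. Lemmas~\ref{lem:large} and~\ref{lem:erasure}, with (\ref{eq:genie}), give
$$P_e(p_1)P_s(p_2)\le e^{-\Delta^2t/9}+e^{-s^2d/6}.$$
The first term is the exponential in the statement, and the second is smaller.

(ii) Three cases are immediate if $c_\delta$ is small enough.
\begin{itemize}
\item If $d\Delta^2<432$, use $P_e(p_1)P_s(p_2)\le\frac14$.
\item If $q<400/\delta^2$, use (\ref{eq:unif}).
\item If $p_1<\delta/4$, a rival requires $w(z)\ge\delta n/2$, so $P_e(p_1)\le e^{-\delta^2n/8}$ by Hoeffding's inequality.
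\end{itemize}
Otherwise let $g$ be as in Lemma~\ref{lem:gap}, and put $s=\max(\Delta,g)/6$. Then $p_1+6s\le1$ and
$$P_s(p_2)\le\Lambda(p_1+6s)+4e^{-d\Delta^2/8}.$$
Indeed, this follows from (\ref{eq:genie}) if $\Delta\ge g$. If $\Delta<g$, it follows from $P_s(p_2)\le P_s(p_1)$ and Lemma~\ref{lem:gap}.

Lemma~\ref{lem:small} applies with $\eta=\delta^2/6000$, and yields an $\varepsilon$ depending only on $\delta$. If $z$ has a rival, then either $\psi_s(\supp(z))\ge e^{-sd/6}$, or this fails and the rival has excess at most $\varepsilon n$, or the rival has excess more than $\varepsilon n$. Lemmas~\ref{lem:erasure}, \ref{lem:small} and~\ref{lem:large} treat these three cases and give
$$P_e(p_1)P_s(p_2)\le\big(e^{-s^2d/6}+4e^{-d\Delta^2/8}\big)+e^{-s^2d/49}+e^{-\Delta^2\varepsilon n/9}\le7e^{-c\,d\Delta^2},$$
with $c>0$ depending only on $\delta$. The left side is also at most $\frac14$, so its cube is at most $\frac7{16}e^{-c\,d\Delta^2}$.
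\end{IEEEproof}

\section{Explicit Computation of Some Thresholds}

We now show that the orders in Theorem~\ref{thm:main} and Theorem~\ref{thm:lin}(ii) cannot be improved.

\subsection{Additive Codes with a Wide Threshold}

The idea is to mix two kinds of coordinates. Many binary coordinates provide the minimal distance, while a few $q$-ary ones, each worth $\log_2q$ bits, provide large fluctuations. The analysis is the classical random coding argument.

\begin{thm}\label{thm:add}
There are absolute constants $c,m_0>0$ such that, for all $q=2^\ell\ge4$ and all integers $m\ge m_0$, some additive code over $\F_q$ of length $n=(4\ell+1)m$ has $d\ge n/25$ and
$$\tfrac13\le P_e(p)\le\tfrac23\qquad\text{whenever }\big|p-\tfrac12\big|\le c/\sqrt m .$$
This interval has length at least $\frac45c\sqrt{\log_2q/d}$.
\end{thm}

\begin{IEEEproof}
Let $N=4\ell m$ and $V=\F_2^N\times\F_q^m\subset\F_q^n$. Define
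$$\iota_p(z)=\log_2\frac{|V|\,\mu_p(z)}{\mu_p(z+V)},\qquad I(p)=\E_p\,\iota_p,\qquad K=\lfloor I(\tfrac12)\rfloor .$$
Thus $I(p)$ is the mutual information for an input uniform on $V$. The channel at $p=\frac12$ is a degraded version of the erasure channel of rate $\frac12$, so $K\le\frac12\log_2|V|=5N/8$.

Let $0.4\le p\le0.6$; all implied constants below are absolute. Under $\mu_p$, the variable $\iota_p$ is a sum of $n$ independent terms, each $O(\ell)$. Each of the last $m$ has variance $p(1-p)(\lambda(p)/\ln2)^2=\Omega(\ell^2)$, and its mean has derivative $-\lambda(p)/\ln2=O(\ell)$ in $p$. With $u=p/(q-1)$, the mean of each of the first $N$ has derivative
$$-\log_2\frac{2(1-p)}{1-p+u}+\frac1{q-1}\log_2\frac{2u}{1-p+u}=O(1).$$
So $I'(p)=O(\ell m)$, while $\iota_p$ has standard deviation $\Omega(\ell\sqrt m)$. The Berry-Esseen theorem applies with error $O(1/\sqrt m)$. For $c$ small and $m_0$ large, at both points $p_\pm=\frac12\pm c/\sqrt m$, the events $\iota_p\le K-10$ and $\iota_p\le K+10$ therefore have probability in $[0.4,0.6]$.

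Let $C$ be the image of a uniformly random $\F_2$-linear map $\F_2^K\to V$. The binary entropy of $1/20$ is less than $0.29$. By a union bound, except with probability $2^{-0.08N}$, every non-null message has an image of weight at least $N/20\ge n/25$ on the first $N$ coordinates. In that case $|C|=2^K$ and $d\ge n/25$.

For a fixed $z$, at most $|V|2^{-\iota_p(z)}$ vectors $v\in V$ satisfy $\mu_p(z-v)\ge\mu_p(z)$. So $z$ has a rival with probability at most $2^{K-\iota_p(z)}$ over the choice of $C$. The mean of $P_e(p_+)$ is thus at most $0.6+2^{-10}$, and $P_e(p_+)\le\frac23$ with probability at least $0.09$. Fix a code with this property, with $|C|=2^K$ and with $d\ge n/25$.

Each coset of $V$ contains $|V|2^{-K}$ coset leaders of $C$. Hence the leaders with $\iota_p\le K-10$ have total measure at most $2^{-10}$, and $P_e(p_-)\ge0.4-2^{-10}>\frac13$. Monotonicity gives the claim on $[p_-,p_+]$. Finally $1/m\ge4\ell/n\ge4\ell/(25d)$.
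\end{IEEEproof}

Fixing $m$ and letting $\ell\to\infty$ gives codes with $d\to\infty$ whose width does not tend to $0$. This contradicts Theorem~2 of \cite{KCC}. It also shows that both parts of Theorem~\ref{thm:lin} need linearity over $\F_q$ itself.

\subsection{Reed-Solomon Codes over Large Fields}

For a linear Maximum-Distance Separable (MDS) code of dimension $k$, a standard count locates the threshold; see \cite{RU} for a related argument. Let $e_w$ be the error probability given that the noise has weight $w$, and let $B_w=\binom nw(q-1)^wq^{k-n}$. Then
\begin{equation}\label{eq:mds}
e_w\ge1-1/B_w\quad\text{for all }w,\qquad e_w\le e^{2n/(q-1)}B_w\quad\text{for }w\le n-k .
\end{equation}
The first bound holds because there are $q^{n-k}$ coset leaders. For the second, fix the support $S$ of $z$. If $c$ is a rival, then $z-c$ is supported in some set $S'$ of size $w$. So $c$ is supported in $S\cup S'$ and agrees with $z$ on the $t=|S\setminus S'|$ positions of $S\setminus S'$. For an MDS code, $\nu(S\cup S')=w+t-(n-k)$ whenever it is positive. Each $S'$ thus contributes at most $q^{w+t-(n-k)}(q-1)^{-t}$, and we sum over the $\binom nw$ choices.

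Take Reed-Solomon codes of fixed rate $R$, with $n\to\infty$ and $q\ge4^n$. By (\ref{eq:mds}), $e_w$ tends uniformly to $0$ for $w<n-k$, and to $1$ for $w>n-k$. The central limit theorem gives
$$P_e\Big(1-R+\frac x{\sqrt n}\Big)\longrightarrow\Phi\Big(\frac x{\sqrt{R(1-R)}}\Big).$$
The width has order $1/\sqrt d$, which matches Theorem~\ref{thm:lin}(ii). For $x>0$, the bound (\ref{eq:TZ}) would force this limit to be at least $\Phi\big(x\sqrt{1-R}/(2R\sqrt{\ln(1/R)})\big)$. That is false as soon as $(1-R)^2>4R\ln(1/R)$, for instance at $R=1/20$.

\subsection{Numerical Application}

For the $(2048,256,1793)$ code over $\F_{2^{64}}$ considered in \cite{KCC}, the threshold was placed there between $0.8$ and $0.875$. Since $1157<\log_2\binom{2048}{274}<1158$, we find $B_{1773}<2^{-55}$, $B_{1774}>2^5$ and $B_{1775}>2^{66}$; moreover $B_w$ increases with $w$. By (\ref{eq:mds}), $P_e(p)$ is within $10^{-3}$ of the probability that the noise has weight at least $1774$. In particular $0.865<p_c<0.867$.

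\section{Conclusion}

The security argument of \cite{KCC} needs decoding to fail abruptly once the noise passes a threshold, over a very large field. A large minimal distance alone does not ensure this: for general codes the width is $O(\sqrt{\ln q/d})$, and additive codes attain this order. For linear codes it does ensure it, over every field. For Reed-Solomon codes of fixed rate, and more generally for linear codes of relative distance at least $\delta$ at noise rates up to $1-\delta$, the tails are Gaussian at the optimal scale $1/\sqrt d$.

For linear codes of vanishing relative distance over growing fields, the worst possible width lies between the orders $d^{-1/2}$ and $(\ln d/d)^{1/3}$. Its exact order remains open.

\end{document}
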